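# GLOBAL CHANCE CONSTRAINED OPTIMIZATION OF ELLIPTIC PDE SYSTEMS WITHOUT CONVEXITY: ALGORITHMS AND A MATCHING CONDITIONAL LOWER BOUND IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a feasible, globally $\varepsilon$-optimal control for chance constrained optimization of elliptic partial differential equations (CCPDE). The diffusion coefficient is a uniformly elliptic random field on $(0,1)^n$, $n=2,3$. We assume no convexity, but we require a Lipschitz condition on the optimal value under perturbation of the constraint. For finitely many scenarios, with grid data of size polynomial in $1/\varepsilon$, we give an algorithm with running time $\exp(\varepsilon^{-n/4+o(1)})$. For $n=2$ the problem is NP-hard, and the exponent $1/2$ is optimal under the Exponential Time Hypothesis (ETH). Under the same assumptions on the data, the smoothing inner and outer approximations of Geletu, Hoffmann, Schmidt and Li are globally solvable in polynomial time for each fixed smoothing parameter. Finally, consider any coefficient law that can be sampled efficiently, with constraints imposed away from the boundary. One independent Gaussian forcing term with a nonnegative profile then makes CCPDE solvable in randomized polynomial time at every strictly feasible reliability level. The degree of the polynomial depends on the problem.

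**Mathematics Subject Classification.** 49M41, 68Q17, 90C15, 90C26, 90C60.

*Keywords and phrases:* Chance constraints, random diffusion coefficient, global optimization, inner-outer approximation, computational complexity, neutral inclusions.

## 1. Introduction

The conductivity of a body or the permeability of a soil is rarely known exactly, and it varies in space. A control for such a system must often keep the state below a threshold with a prescribed probability. This leads to chance constrained optimization of a PDE whose coefficient is a random field.

Continuity and convexity of such constraints were studied in [5], optimality conditions in [6], and numerical methods in [3, 7, 13]. Geletu, Hoffmann, Schmidt and Li [9], building on [8], enclose the feasible set between a smooth inner and a smooth outer approximation with a parameter $\tau$. The inner problem supplies a feasible control, and the outer problem supplies a lower bound that certifies its quality. This certificate requires the outer problem to be solved globally. Convexity is obtained in [9] for coefficients that do not depend on the spatial variable, and the case of a spatially varying field is left open ([9], Rem. 3.7).

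Few general results exist on the global solution of nonconvex PDE problems. The work [14] gives a complete-search method in Hilbert space with run-time bounds, [1] gives a sufficient condition for global optimality, and [21] computes lower bounds by McCormick relaxations. Chance constrained linear programs with finitely many scenarios are NP-hard [17]. This does not settle the PDE case, where every constraint comes from a Green function and a tolerance is allowed. The closest analogue we know is in learning theory, where learning halfspaces with a margin has nearly matching upper and ETH lower bounds [2, 4]. To our knowledge, no comparable result exists for CCPDE.

In this work we determine what a global solution costs without convexity. We work on the unit square or cube, with bounded data and a Lipschitz condition on the optimal value (Assumption 2.1). The computed controls are exactly feasible for the undiscretized PDE.

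1. With finitely many scenarios and input size polynomial in $1/\varepsilon$, CCPDE is solvable to accuracy $\varepsilon$ in time $\exp(\varepsilon^{-n/4+o(1)})$ (Theorem 5.2). For $n=2$ the exponent is optimal under ETH. The problem remains NP-hard for grid samples of coefficients bounded in any fixed $C^k$ (Theorem 6.3).
2. For fixed $\tau$, the finite-scenario inner and outer problems are solvable in polynomial time. The number of convex subproblems is bounded independently of the mesh and of the number of scenarios. For $n=2$, with input size and $1/\varepsilon$ polynomial in $1/\tau$, the worst-case cost is $\exp(\tau^{-1/2+o(1)})$ under ETH (Theorems 5.2 and 6.3).
3. Let the coefficient have any efficiently samplable law, and let the constraint be imposed away from the boundary. One independent scalar noise in the forcing, with a Lipschitz density and a nonnegative profile, gives a randomized polynomial-time algorithm of problem-dependent degree. This holds at almost every feasible reliability level, and at every strictly feasible level if the noise is Gaussian (Theorem 5.5).

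The algorithm alternates two steps. Enumeration turns an approximation of the optimal control into a much better approximation of the optimal states. A convex quadratic program then turns the latter into a better approximation of the control. This halves the exponent of a direct enumeration. Branching only in the nonconvex directions is classical [22], and our enumeration uses the perceptron covering argument of [23]. The lower bound writes a Boolean formula into the coefficient by means of neutral inclusions, an idea from the theory of composites [12, 19].

Section 2 states the problem. Sections 3 and 4 treat the PDE and the constraint functions. Section 5 gives the algorithms, Section 6 constructs the hard examples, and Section 7 concludes.

## 2. Problem definition

Let $D=(0,1)^n$ with $n\in\{2,3\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(D)$, and put $\|y\|_{H_0^1}=\|\nabla y\|$. The state $y(u,\cdot,\xi)\in H_0^1(D)$ solves

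$$-\nabla\cdot(\kappa(x,\xi)\nabla y)=u(x)+f_0(x,\xi).\tag{2.1}$$

With $g:=y-y_c$ and $U:=\{u\in L^2(D)\mid u_a\le u\le u_b\}$, the problem is

$$
\begin{aligned}
(CCPDE)\qquad&\min_{u\in U}\ J(u):=E\big[\|y-y_d\|_{H_0^1}^2\big]+\frac\rho2\|u\|^2\\
&\text{s.t. }\ p(u,x):=Pr\{g(u,x,\xi)\le0\}\ge\alpha,\quad x\in D_c,
\end{aligned}\tag{2.2}
$$

where $\alpha\in(0,1)$. Fix rationals $m_1>0$ and $0<m_2\le m_1/(1+m_1)$. For $\tau\in(0,1)$ let

$$\Theta(\tau,s)=\frac{1+m_1\tau}{1+m_2\tau e^{-s/\tau}}.$$

The inner and outer problems of [9] replace the chance constraint by

$$(IA_\tau)\quad E[\Theta(\tau,g)]\le1-\alpha,\qquad\qquad(OA_\tau)\quad E[\Theta(\tau,-g)]\ge\alpha,\qquad x\in D_c.$$

We assign $\tau=0$ to CCPDE itself. For each of the three problems, let $\nu(u)$ be the least $t$ such that $u$ is feasible when $y_c$ is replaced by $y_c+t$. Put

$$V(\delta):=\inf\{J(u)\mid u\in U,\ \nu(u)\le\delta\}.$$

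Thus $V(0)$ is the optimal value. We fix rational constants $\rho>0$, $0<\kappa_{min}\le\kappa_{max}$ and $R,\Lambda\ge1$.

**Assumption 2.1.**

**A1** We have $\kappa_{min}\le\kappa\le\kappa_{max}$. The norms $\|f_0(\cdot,\xi)\|$, $\|u_a\|$, $\|u_b\|$, $\|y_d\|_{H_0^1}$ and $\|y_c\|_{W^{1,\infty}}$ are at most $R$.

**A2** The variable $\xi$ takes values $\xi_1,\dots,\xi_N$ with probabilities $\pi_1,\dots,\pi_N$. On some uniform grid, $\kappa(\cdot,\xi_i)$, $f_0(\cdot,\xi_i)$, $u_a$, $u_b$ are piecewise constant, and $y_d,y_c$ are continuous and piecewise multilinear. The set $D_c$ is a nonempty union of nodes and closed cells. All numbers are rational and listed explicitly. The number $L$ bounds the bit length of the input, and also $1/\tau$ if $\tau>0$.

**A3** (Regularity condition) $V(0)<\infty$, and $|V(\delta)-V(0)|\le\Lambda|\delta|$ for all $\delta\ge-1/\Lambda$.

Condition A3 is a quantitative counterpart of the regularity condition in [9]. Proposition 4.2 gives sufficient conditions for it.

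**Definition 2.2.** For rational $\varepsilon\in(0,1/2]$, an *$\varepsilon$-solution* is a rational, piecewise constant grid function $u\in U$ that satisfies the constraint at every $x\in D_c$ and has $J(u)\le V(0)+\varepsilon$.

Time is counted in bit operations, and we may take $\varepsilon$ to be a power of two. Unless stated otherwise, $C,c>0$ depend only on the fixed constants. In Sections 3 and 4 they do not depend on $\Lambda$.

## 3. Properties of the PDE system

### 3.1. Regularity of states and Green functions

Let $A_\kappa=-\nabla\cdot(\kappa\nabla\,\cdot\,)$ with Dirichlet conditions. All coefficients in this section obey A1.

**Lemma 3.1.** *There are $\beta\in(0,1)$ and $p_0>2$ such that $y=A_\kappa^{-1}f$ satisfies the following.*

1. $\|y\|_{C^\beta(\overline D)}+\|\nabla y\|_{L^{p_0}}\le C\|f\|$.
2. *If $y'=A_{\kappa'}^{-1}f$, then $\|y-y'\|_{H_0^1}+\|y-y'\|_\infty\le C\|\kappa-\kappa'\|^\beta\|f\|$.*
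3. *Let $\kappa$ be piecewise constant on a grid with at most $L$ cells per side. The multilinear finite element solution $y_h$ on a refinement of width $h$ satisfies $\|y-y_h\|_{H_0^1}\le CLh^\beta\|f\|$.*

*Proof.* We decrease $\beta$ as needed.

1. These are the estimates of De Giorgi–Nash ([10], Chap. 8) and Meyers [18]. On the cube, odd reflection reduces them to their interior versions.

2. The energy estimate and Hölder's inequality give
$$\kappa_{min}\|\nabla(y-y')\|\le\|(\kappa-\kappa')\nabla y'\|\le C\|\kappa-\kappa'\|^{1-2/p_0}\|f\|.$$
The uniform bound follows by interpolation between $L^2$ and $C^\beta$.

3. Let $\kappa'$ be a mollification of the evenly extended $\kappa$ at scale $r=\sqrt h$. Then $\|\kappa-\kappa'\|^2\le CLr$ and $|\nabla\kappa'|\le C/r$. Since $D$ is convex, $\|y'\|_{H^2}\le C\|f\|/r$. By 2., the interpolant of $y'$ lies within $C((Lr)^{\beta/2}+h/r)\|f\|$ of $y$ in $H_0^1$. Céa's lemma gives the claim. ☐

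By 1., there is $G_{\kappa,x}\in L^2(D)$ with $\|G_{\kappa,x}\|\le C$ and $(A_\kappa^{-1}f)(x)=\langle G_{\kappa,x},f\rangle$. Let $P_K$ be the orthogonal projection onto piecewise constants on the grid with $K$ cells per side.

**Lemma 3.2.** *For all $K\ge2$ and $x\in\overline D$,*
$$\|(I-P_K)G_{\kappa,x}\|^2\le CK^{n-4}\log K.\tag{3.1}$$

*Proof.* We may assume $x\in D$. Let $v\ge0$ solve $A_\kappa v=\mathbf 1_B/|B|$ for a small ball $B$ around $x$. As $B$ shrinks, $v$ converges weakly to $G_{\kappa,x}$, so it suffices to prove (3.1) for $v$.

We use Stampacchia's truncation method. Testing with $\varphi=\min\{(v-\lambda)_+,a\}$, where $\lambda\ge0$ and $a>0$, gives
$$\|\nabla\varphi\|^2\le a/\kappa_{min}.\tag{3.2}$$
Put $m(\lambda)=|\{v>\lambda\}|$.

For $n=3$, Sobolev's inequality with $a=\lambda$ yields $\lambda^2m(2\lambda)^{1/3}\le C\lambda$. Hence $m(\lambda)\le C\lambda^{-3}$ and $\|(v-\lambda)_+\|^2\le C/\lambda$.

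For $n=2$, the inequalities $\|\varphi\|\le C\|\nabla\varphi\|_{L^1}\le Cm(\lambda)^{1/2}\|\nabla\varphi\|$ yield $a^2m(\lambda+a)\le Ca\,m(\lambda)$. So $m$ halves over intervals of a fixed length, and $\|(v-\lambda)_+\|^2\le Ce^{-c\lambda}$.

Now apply Poincaré's inequality on each cell to $\min\{v,\lambda\}$ and use (3.2):
$$\|(I-P_K)v\|^2\le C\lambda K^{-2}+2\|(v-\lambda)_+\|^2.$$
Choose $\lambda=K$ for $n=3$ and $\lambda=C\log K$ for $n=2$. ☐

### 3.2. Finite dimensional reduction and enumeration of states

**Lemma 3.3.** *Let A1 and A2 hold, and let $e\in(0,1/2]$. In time $(L/e)^C$ one can compute the following rational data:*

- *a uniform grid that refines the input grid and all dyadic grids with $K\le1/e$, with space $X$ of piecewise constants, orthogonal projection $P$ onto $X$, and set $Z$ of nodes in $D_c$;*
- *a quadratic function $J_h$ on $X$ such that $J_h-\frac\rho2\|\cdot\|^2$ is convex;*
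- *functions $G_{x,i}\in X$ and numbers $c_{x,i}$, for $x\in Z$ and $i\le N$.*

*These data have the following properties.*

1. *$|J_h-J|\le e$ on $U_h:=U\cap X$. For $u\in U$ we have $Pu\in U_h$ and $J_h(Pu)\le J(u)+e$.*
2. *If $u\in U$, $x'\in D_c$, and $x\in Z$ is nearest to $x'$, then $|g(u,x',\xi_i)-\langle G_{x,i},u\rangle-c_{x,i}|\le e$.*
3. *$\|G_{x,i}\|\le C$, and $G_{x,i}$ satisfies (3.1) for dyadic $K$ with $2\le K\le1/e$.*

*Proof.* Define $J_h$ by the finite element states on a grid of width $h$. Define $\langle G_{x,i},f\rangle$ as the mean of the finite element solution with source $Pf$, taken over a cube of side $r$ that consists of cells and contains $x$. By Lemmas 3.1 and 3.2,
$$\|G_{x,i}-G_{\kappa(\cdot,\xi_i),x}\|\le C\big(h^{1/4}+r^\beta+r^{-n/2}Lh^\beta\big).$$
Choose $r$ and then $h$, both at least $(e/L)^C$, so that the right-hand side is a small multiple of $e$. Set $c_{x,i}=\langle G_{x,i},f_0(\cdot,\xi_i)\rangle-y_c(x)$.

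Statement 2 now follows from Hölder continuity, and statement 3 from the triangle inequality. Statement 1 follows from Lemma 3.1, the inclusion $u_a,u_b\in X$, and the bounds $\|Pu\|\le\|u\|$ and $\|u-Pu\|_{H^{-1}}\le Ch\|u\|$. ☐

The discrete constraints depend on the control through $T:=N|Z|$ linear functionals. Define the seminorm
$$|f|_*:=\max_{x,i}|\langle G_{x,i},f\rangle|.$$

**Lemma 3.4.** *Let $\theta\le1/2$ be a power of two with $C\theta^{-3}\le1/e$. One can list a set $\mathcal N(\theta)\subset X$, in time $(L/e)^C$ per element, such that every $f\in X$ with $\|f\|\le1$ has $|f-v|_*\le\theta$ for some $v\in\mathcal N(\theta)$. The length of the list satisfies*
$$\log|\mathcal N(\theta)|\le C\min\big\{\theta^{-n/2}\log(1/\theta)\log(2T),\ \theta^{-7}\big\}.\tag{3.3}$$

*Proof.* Fix a dyadic $K$. The cell values of $P_Kf$ are bounded by $K^{n/2}$. Rounding them to multiples of $c\theta$ gives $v_0$ with $|P_Kf-v_0|_*\le\theta/2$. There are at most $(CK^{n/2}/\theta)^{K^n}$ possibilities for $v_0$.

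Let $\Gamma_1,\dots,\Gamma_T$ be the functions $(I-P_K)G_{x,i}$. Let $b\le CK^{n-4}\log K$ be a positive rational upper bound for their squared norms. Start with $v_1=0$. As long as $|\langle\Gamma_j,f-v_1\rangle|>\theta/2$ for some $j$, add $\pm\frac{\theta}{2b}\Gamma_j$ to $v_1$, with the sign of that scalar product. Each step lowers $\|f-v_1\|^2$ by at least $\theta^2/(4b)$. The process therefore stops after at most $4b/\theta^2$ steps, and there are at most $(2T+1)^{\lfloor4b/\theta^2\rfloor}$ possibilities for $v_1$.

Since $P_Kv_1=0$, at termination
$$|f-P_Kf-v_1|_*=\max_j|\langle\Gamma_j,f-v_1\rangle|\le\theta/2.$$
Let $\mathcal N(\theta)$ consist of all possible sums $v_0+v_1$.

The choice $K\asymp\theta^{-1/2}$ gives the first bound in (3.3). If instead $K$ is a large multiple of $\theta^{-2}\log(1/\theta)$, then $4b<\theta^2$ and $v_1=0$. This gives the second bound. ☐

## 4. The approximation functions and their properties

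Under A2 we have $\nu(u)=\max_{x\in D_c}q\big((g(u,x,\xi_i))_i\big)$ for a function $q:\mathbb R^N\to\mathbb R$. For CCPDE it is the quantile
$$q(z)=\min\Big\{t\ \Big|\ \sum_{i:\,z_i\le t}\pi_i\ge\alpha\Big\}.$$

For the smoothing problems, put $S(t)=1/(1+e^{-t})$ and $t_\tau=\tau\log(1/(m_2\tau))$. Then $\Theta(\tau,s)=(1+m_1\tau)S((s+t_\tau)/\tau)$. Hence $q(z)=\hat q(z)\pm t_\tau$, where $\hat q(z)$ solves
$$\sum_i\pi_i\,S\Big(\frac{\hat q-z_i}{\tau}\Big)=\hat\alpha.\tag{4.1}$$
For $IA_\tau$ the sign is $+$ and $\hat\alpha=1-(1-\alpha)/(1+m_1\tau)$. For $OA_\tau$ the sign is $-$ and $\hat\alpha=\alpha/(1+m_1\tau)$. In both cases $|\hat\alpha-\alpha|\le m_1\tau$.

Thus smoothing adds an independent logistic variable of scale $\tau$ to the state. Smoothed quantiles are used in [20], and second derivatives of quantiles are computed in [11]. The logistic function has the useful property $|S''|\le S'$.

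**Lemma 4.1.** *In all three cases, $q$ is nondecreasing in each variable and $q(z+t\mathbf 1)=q(z)+t$. For each $z$ there is a probability vector $\mu$ such that*
$$|q(z+v)-q(z)-\mu\cdot v|\le C\frac{d^2}{\tau+d}\qquad\text{whenever }\|v\|_\infty\le d,\ d>0.\tag{4.2}$$
*For rational $z$ with $\|z\|_\infty\le C$, both $q(z)$ and $\mu$ are computable in time polynomial in $L$, the length of $z$ and the number of digits required.*

*Proof.* The first statement follows from the definitions. It implies that $q$ is 1-Lipschitz for $\|\cdot\|_\infty$. So the left-hand side of (4.2) is at most $2d$ for any probability vector $\mu$. This proves (4.2) for $\tau=0$.

Let $\tau>0$. Differentiating (4.1) twice in the direction $v$ gives
$$\sum_i\pi_iS_i'\,(q'-v_i)=0,\qquad q''\sum_i\pi_iS_i'=-\frac1\tau\sum_i\pi_iS_i''\,(q'-v_i)^2,$$
where $S_i',S_i''$ are evaluated at $(\hat q-z_i)/\tau$. Thus $q'=\mu\cdot v$ with $\mu_i$ proportional to $\pi_iS_i'$, and $|q''|\le4d^2/\tau$. The error is therefore at most $\min\{2d,2d^2/\tau\}\le4d^2/(\tau+d)$.

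For $\tau=0$, the value $q(z)$ is found by sorting. For $\tau>0$, the root of (4.1) lies in $[-CL,CL]$. On this interval the slope of the left-hand side is at least $e^{-CL^2}$. Bisection with polynomially many digits therefore computes $\hat q$, and then $\mu$. ☐

**Proposition 4.2.** *Let A1 and A2 hold.*

1. *Suppose that some $\bar u\in U$ satisfies $g(\bar u,x,\xi_i)\le-\gamma$ for all $x\in D_c$ and all $i$, where $\gamma\in(0,1]$. Then CCPDE satisfies A3 with $\Lambda=C/\gamma$.*
2. *For each of the three problems, the set of $t\in\mathbb R$ for which the problem with threshold $y_c+t$ is feasible but violates A3 has measure at most $C/\Lambda$.*

*Proof.* 1. The quantile is monotone and positively homogeneous, so
$$\nu((1-\vartheta)u+\vartheta\bar u)\le(1-\vartheta)\nu(u)-\vartheta\gamma.$$
If $\nu(u)>\delta\ge-\gamma/2$, the right-hand side equals $\delta$ for $\vartheta=(\nu(u)-\delta)/(\nu(u)+\gamma)\le2(\nu(u)-\delta)/\gamma$. This move raises $J$ by at most $C\vartheta$. Hence $V$ is $C/\gamma$-Lipschitz on $[-\gamma/2,\infty)$.

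2. On the half-line where it is finite, $V$ is monotone with values in $[0,C]$. Remove an interval of length $1/\Lambda$ at the left end. At any remaining $t$ that violates A3, the uncentered maximal function of the measure $-dV$ exceeds $\Lambda$. The weak type $(1,1)$ inequality gives the claim. ☐

## 5. The convex subproblems and their properties

### 5.1. Finitely many scenarios

Take the data of Lemma 3.3 and put $g_x(u)=(\langle G_{x,i},u\rangle+c_{x,i})_i$. With $\delta=\varepsilon/(2\Lambda)$, consider
$$F_h(u):=J_h(u)+2\Lambda\Big(\max_{x\in Z}q_x(g_x(u))+\delta\Big)_+,\qquad u\in U_h.\tag{5.1}$$
In this subsection $q_x=q$. Dependence on $x$ is needed in Section 5.2.

**Proposition 5.1.** *Let $\tau\in[0,1]$, and let $e$ be a sufficiently small fixed multiple of $\varepsilon^2$. Suppose that each $q_x$ admits at every $z$ a vector $\mu$ satisfying (4.2). Suppose also that, on bounded sets, $q_x(z)$ and $\mu$ are computable to accuracy $c\varepsilon$ (in $\ell^1$ for $\mu$) in time polynomial in $L/\varepsilon$ and the length of $z$.*

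*Then a point $u\in U_h$ with $F_h(u)\le\min F_h+\varepsilon/4$ can be computed in time $\mathcal Q\,(L/\varepsilon)^C$ by solving at most $\mathcal Q$ convex quadratic programs, where*
$$\log\mathcal Q\le C\min\big\{(\tau+\varepsilon)^{-n/4}\log^3(L/\varepsilon),\ \tau^{-7/2}\log(1/\varepsilon)\big\}.\tag{5.2}$$
*The second entry is omitted for $\tau=0$.*

*Proof.* Put $r_k=2R\,2^{-k}$ and $e_k=\rho r_k^2/128$. Let $k^*$ be the least $k$ with $4e_k\le\varepsilon/8$. Let $\theta_k$ be the largest power of two not exceeding $c_1\max\{2^{-k},\sqrt\tau\}$, where $c_1\le1/2$. Then $d_k:=\theta_kr_k$ satisfies
$$\frac{d_k^2}{\tau+d_k}\le\min\Big\{d_k,\frac{d_k^2}\tau\Big\}\le c_1r_k^2.\tag{5.3}$$

For $a\in X$ define the polytope
$$B_a=\{u\in U_h\mid|u-a|_*\le d_k\}.$$
If $B_a\neq\emptyset$, then $g_x(a)$ is bounded. Let $F_a$ be obtained from (5.1) by replacing each $q_x$ by its affine approximation (4.2) at $g_x(a)$, with rounded coefficients. By (5.3), we can fix $c_1$ so that linearization changes $F_h$ by at most $e_k$ on $B_a$. Allowing another $e_k$ for rounding,
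$$|F_a-F_h|\le2e_k\quad\text{on }B_a.\tag{5.4}$$
The function $F_a$ is $\rho$-strongly convex. Its minimization over $B_a$ is a convex quadratic program, which can be solved exactly in polynomial time [16]. Denote the minimizer by $u_a$.

Fix a global minimizer $u^*$ of $F_h$. We construct lists $\mathcal C_k\subset U_h$ such that some $w\in\mathcal C_k$ satisfies $\|u^*-w\|\le r_k$. Any single point of $U_h$ serves as $\mathcal C_0$. Given $\mathcal C_k$, compute $u_a$ for all
$$a=w+r_kv,\qquad w\in\mathcal C_k,\quad v\in\mathcal N(\theta_k),\quad B_a\ne\emptyset.$$
Lemma 3.4 applies, because $\theta_k\ge c\sqrt\varepsilon$ for $k\le k^*$. It shows that $u^*\in B_a$ for one of these $a$. For this $a$, strong convexity and (5.4) give
$$\frac\rho2\|u^*-u_a\|^2\le F_a(u^*)-F_a(u_a)\le F_h(u^*)-F_h(u_a)+4e_k.$$
Since $F_h(u^*)\le F_h(u_a)$, it follows that
$$\|u^*-u_a\|\le r_k/4\qquad\text{and}\qquad F_h(u_a)\le F_h(u^*)+4e_k.\tag{5.5}$$

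Let $\mathcal C_{k+1}$ consist of all computed minimizers, each rounded within $U_h$ by at most $r_k/4$. This list has the required property, and the rounding keeps all bit lengths polynomial in $L/\varepsilon$.

At level $k^*$, evaluate $F_h$ at all computed minimizers to accuracy $\varepsilon/16$ and return the best. By (5.5), it is $\varepsilon/4$-optimal.

The number of programs is at most $(k^*+1)\prod_{k\le k^*}|\mathcal N(\theta_k)|$. Since $k^*\le C\log(1/\varepsilon)$, $\theta_k\ge c\sqrt{\tau+\varepsilon}$ and $T\le(L/\varepsilon)^C$, (3.3) gives (5.2). ☐

**Theorem 5.2.** *Let CCPDE, $IA_\tau$ or $OA_\tau$ satisfy A1–A3. Then an $\varepsilon$-solution can be computed deterministically in time*
$$\exp\big(C(\tau+\varepsilon)^{-n/4}\log^3(L/\varepsilon)\big).$$
*For $\tau>0$, it can also be computed from at most $\varepsilon^{-C\tau^{-7/2}}$ convex quadratic programs, in time $L^C\varepsilon^{-C\tau^{-7/2}}$.*

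*Proof.* Let $F(u)=J(u)+2\Lambda(\nu(u)+\delta)_+$. By Lemma 3.3 and the Lipschitz continuity of $q$,
$$|F_h-F|\le Ce\ \text{ on }U_h,\qquad F_h(Pu)\le F(u)+Ce\ \text{ for }u\in U.\tag{5.6}$$
Hence Proposition 5.1 yields $u\in U_h$ with $F(u)<\inf_UF+\varepsilon/2$. By A3, $\inf_UF\le V(-\delta)\le V(0)+\varepsilon/2$. Therefore
$$J(u)\le F(u)<V(0)+\varepsilon.$$
If $\nu(u)>0$, then A3 gives $J(u)\ge V(\nu(u))\ge V(0)-\Lambda\nu(u)$. This implies $F(u)\ge V(0)+2\Lambda\delta=V(0)+\varepsilon$, a contradiction. So $u$ is feasible. ☐

**Remark 5.3.** The theorem also holds for the joint constraint $Pr\{g\le0\text{ on }D_c\}\ge\alpha$, under A1–A3 for that problem. There $\nu(u)=q(z(u))$ with $z_i(u)=\max_xg(u,x,\xi_i)$. The discrete $z_i$ are convex, piecewise linear and 1-Lipschitz for $|\cdot|_*$. Since $\mu\ge0$, linearizing only $q$ again gives a convex quadratic program satisfying (5.4).

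### 5.2. General random fields with one continuous noise variable

We now fix one problem and replace A2 by the following assumption. Constants in this subsection may depend on the problem.

**Assumption 5.4 (A4).**

1. The pair $(\kappa,f_0)$ has an arbitrary law. For each $e>0$, in time polynomial in $1/e$, one can draw rational piecewise constant functions that satisfy A1 and lie within $e$ in $L^2$ of a fresh independent sample. Their grid depends only on $e$.
2. The data $u_a,u_b,y_d,y_c,D_c$ are as in A2, and $D_c\subset D$.
3. The right-hand side of (2.1) has an additional term $\eta\,a(x)$. Here $a\ge0$ is a nonzero rational piecewise constant grid function. The scalar $\eta$ is independent of $\xi$ and has mean zero, finite variance and a density that is Lipschitz on $\mathbb R$. On bounded intervals, its distribution function $\Phi$ and $\Phi'$ are computable to accuracy $e$ in time polynomial in $1/e$.

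Standard Gaussian variables are admissible. So are, after centering, the Beta(2,2) variables used in [9].

**Theorem 5.5.** *Let A1 and A4 hold, and let $\alpha$ satisfy one of the following conditions.*

*(a) $\Phi'>0$ on $\mathbb R$, and some $u\in U$ has $p(u,x)>\alpha$ on $D_c$.*

*(b) As a function of the reliability level, the optimal value is finite near $\alpha$ and differentiable at $\alpha$. This holds at almost every feasible level.*

*Then there are a constant $C$ and a randomized algorithm, both depending on the problem and on $\alpha$, with the following property. Given $\varepsilon$ and access to the digits of $\alpha$, the algorithm runs in time $\varepsilon^{-C}$ and returns an $\varepsilon$-solution of CCPDE with probability at least $1-\varepsilon$.*

*Proof.* Let $y$ and $g$ refer to $\eta=0$, and put $\sigma(\cdot,\xi)=A_{\kappa(\cdot,\xi)}^{-1}a\ge0$.

*Step 1: the probability function.* Since $\langle a,\sigma\rangle\ge\|a\|_{H^{-1}}^2/\kappa_{max}$, the maximum of $\sigma$ is bounded below. By Lemma 3.1, $\sigma\ge c$ on a ball of fixed radius in $D$. The weak Harnack inequality for nonnegative supersolutions ([10], Thm. 8.18), applied along a chain of balls, gives $c\le\sigma\le C$ on $D_c$ for all $\xi$. Therefore
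$$p(u,x)=E\big[\Phi\big(-g(u,x,\xi)/\sigma(x,\xi)\big)\big],\tag{5.7}$$
and the argument of $\Phi$ stays in a fixed bounded interval. The variable $\eta$ adds only a constant to $J$, which we drop.

*Step 2: regularity.* Redefine $\nu(u)=\max_{x\in D_c}(\alpha-p(u,x))$, and $V$ accordingly. We claim that A3 holds for some $\Lambda$.

In case (b), this follows from differentiability at $\alpha$ and boundedness of $J$ on $U$. Monotonicity of the optimal value shows that (b) holds at almost every feasible level.

In case (a), the maximum principle gives $p(u_a,\cdot)\ge\alpha+2\gamma$ on $D_c$ for some $\gamma>0$, where $u_a$ is the lower control bound. It also shows that $p(u_\vartheta,x)$ is nondecreasing along $u_\vartheta=u+\vartheta(u_a-u)$. If $p(u,x)\le\alpha+\gamma$, then (5.7) gives $E[y(u,x,\xi)-y(u_a,x,\xi)]\ge c\gamma$. Since $\Phi'$ is bounded below on bounded intervals, $\frac{d}{d\vartheta}p(u_\vartheta,x)\ge c\gamma$ on $[0,1]$. Thus
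$$\nu(u_\vartheta)\le\max\{-\gamma,\ \nu(u)-c\gamma\vartheta\},\qquad J(u_\vartheta)\le J(u)+C\vartheta.$$
So $V$ is Lipschitz on $[-\gamma,\infty)$.

*Step 3: sampling.* Let $e$ be as in Proposition 5.1, and choose $K\ge1/e$, polynomial in $1/e$, so that the bound (3.1) is at most $e^2$. Replace $u$ by $P_Ku$ rounded to multiples of $e$, and replace $x$ by a point of a finite $e^{1/\beta}$-dense subset of $D_c$. For every $\xi$, this changes the integrand of (5.7) and the tracking term by at most $Ce$.

Only $\exp(e^{-C})$ pairs arise in this way, and both integrands are bounded. By Hoeffding's inequality and a union bound, $N=e^{-C}$ samples approximate $p$ and $J$ within $Ce$, uniformly in $(u,x)$, with probability at least $1-\varepsilon$. By Lemma 3.1, the same holds for the grid samples of A4, drawn with polynomially small error. These have total length $L\le\varepsilon^{-C}$.

*Step 4: optimization.* Apply Lemma 3.3 to the grid samples and use
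$$q_x(z)=\alpha-\frac1N\sum_i\Phi\big(-z_i/\langle G_{x,i},a\rangle\big)$$
in (5.1). The denominators are bounded below, and $\Phi'$ is bounded and Lipschitz. So (4.2) holds with $\mu=\nabla q_x(z)$ and $\tau=1$. By the second bound in (5.2), Proposition 5.1 takes time $\varepsilon^{-C}$. On the event of Step 3, (5.6) holds. The proof of Theorem 5.2 then shows that the output is an $\varepsilon$-solution. ☐

## 6. A family of hard examples

We use ETH in the following form, which is equivalent to the usual one by [15]. There is $c_0>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

Let $n=2$. Fix a rational $\alpha\in(1/2,1)$ and an integer $k\ge0$. Constants in this section depend only on $\rho,\alpha,k,m_1,m_2$.

Take a formula with $m\ge1$ clauses. Let $M=O(m)$ be a power of two that exceeds the number of variables, the number $3m(1-\alpha)/(2\alpha-1)$, and a large constant. By adding unused variables, we may assume that there are exactly $M$ variables.

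### 6.1. Coefficients with prescribed Green functions

We first construct a smooth version of the neutral coated disc of [12]. Fix a standard bump function $\varphi\in C_c^\infty((1/2,1))$ with $0\le\varphi\le1$ and $\varphi\not\equiv0$. For $a\in(0,1/4]$ put $b=1+a\varphi$ and
$$f(\varrho)=\exp\int_1^\varrho\frac{b(t)}t\,dt,\qquad\kappa_*(\varrho)=\frac1{b(\varrho)}\exp\int_1^\varrho\Big(\frac1{b(t)}-b(t)\Big)\frac{dt}t.$$
Then $(\varrho\kappa_*f')'=\kappa_*f/\varrho$. For $\varrho\ge1$ we have $f=\varrho$ and $\kappa_*=1$. For $\varrho\le1/2$, the coefficient $\kappa_*$ is constant and $f=e^{-ca}\varrho$.

Consequently $\psi(\zeta):=(f(|\zeta|)/|\zeta|-1)\zeta_1$ is smooth, is supported in the unit disc, and satisfies
$$\nabla\cdot\big(\kappa_*(|\zeta|)\nabla(\zeta_1+\psi)\big)=0\quad\text{in }\mathbb R^2.\tag{6.1}$$
Moreover $4/5\le\kappa_*\le\sqrt2$, $\|\kappa_*-1\|_{C^k}\le Ca$, and $\|\psi\|_{L^2}\asymp\|\psi\|_\infty\asymp a$.

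Let $G_0$ be the Green function of $-\Delta$ with pole $x_0=(1/2,1/2)$. For $x_2<1/2$ it is the real part of the holomorphic function
$$\chi(x)=\mathrm i\sum_{j\ge1}\frac{\sin(j\pi/2)}{j\pi\cosh(j\pi/2)}\cos\big(j\pi(x_1+\mathrm ix_2)\big).$$
Fix a closed disc $B\subset(0,1)\times(1/8,1/4)$, with rational center and radius, near which $\chi$ is injective. In a fixed square inside $\chi(\operatorname{int}B)$, place $3M$ disjoint discs of rational radius $r\asymp M^{-1/2}$. Denote their rational centers by $\zeta_{l,i}$, where $l\le3$ and $i\le M$. Take $a=r^k/4$ and define
$$\psi_{l,i}(x)=r\,\psi\big((\chi(x)-\zeta_{l,i})/r\big)\ \text{ on }B,\qquad\psi_{l,i}=0\ \text{ elsewhere}.$$
These functions have disjoint supports, and
$$\|\psi_{l,i}\|^2\asymp a^2M^{-2},\qquad\|\psi_{l,i}\|_\infty\le CaM^{-1/2}.\tag{6.2}$$

For a set $I$ of pairs $(l,i)$, let $\kappa_I=\kappa_*(|\chi-\zeta_{l,i}|/r)$ on the preimage in $B$ of each disc in $I$, and let $\kappa_I=1$ elsewhere. The functions $\kappa_I$ are smooth and uniformly bounded in $C^k(\overline D)$.

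**Lemma 6.1.** *For every $I$,*
$$G_{\kappa_I,x_0}=G_0+\sum_{(l,i)\in I}\psi_{l,i}.$$

*Proof.* Denote the right-hand side by $G$. By (6.1), the field $\kappa_*\nabla(\zeta_1+\psi)-\nabla\zeta_1$ is divergence free and supported in the unit disc. In the plane, the form $\int\kappa\nabla v\cdot\nabla y$ is conformally invariant. Since $\operatorname{Re}\chi=G_0$, summing over the discs gives
$$\int_D(\kappa_I\nabla G-\nabla G_0)\cdot\nabla y\,dx=0\qquad\text{for all }y\in H_0^1(D).$$
Take $y=A_{\kappa_I}^{-1}w$ with $w\in L^2(D)$. Then $y\in W_0^{1,p_0}$ by Lemma 3.1, while $G$ and $G_0$ belong to $W_0^{1,s}$ for every $s<2$. By density,
$$\langle G,w\rangle=\int_D\kappa_I\nabla G\cdot\nabla y\,dx=\int_D\nabla G_0\cdot\nabla y\,dx=y(x_0).\qquad☐$$

Thus the inclusions do not interact, and each can be switched on independently.

### 6.2. Encoding the formula

Let $H$ be the Sylvester–Hadamard matrix of order $M$. Its entries are $\pm1$, and $HH^\top=M\,\mathrm{Id}$. For a literal $\lambda$, let $H_\lambda$ be row $j$ of $H$ if $\lambda$ is the $j$-th variable, and minus that row if $\lambda$ is its negation.

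For a triple of literals, let $\kappa[\lambda_1,\lambda_2,\lambda_3]$ be $\kappa_I$ with $I=\{(l,i)\mid H_{\lambda_l,i}=-1\}$. Put $\bar G=G_0+\frac12\sum_{l,i}\psi_{l,i}$. For a source $w$ define
$$t=\langle\bar G,w\rangle,\qquad z_l(\lambda)=\frac12\sum_iH_{\lambda,i}\langle\psi_{l,i},w\rangle.$$
Note that $z_l(\neg\lambda)=-z_l(\lambda)$. By Lemma 6.1, the coefficient $\kappa[\lambda_1,\lambda_2,\lambda_3]$ produces
$$y(x_0)=t-z_1(\lambda_1)-z_2(\lambda_2)-z_3(\lambda_3).\tag{6.3}$$

Since $1-\alpha<1/2$, there is an integer $N$ with
$$M+\tfrac14\le(1-\alpha)N\le M+\tfrac34.\tag{6.4}$$
The choice of $M$ gives $N\ge2M+3m$. We take the following $N$ equally likely scenarios:

- $\kappa[\lambda,\lambda,\lambda]$ for each of the $2M$ literals;
- $2\kappa[\lambda_1,\lambda_2,\lambda_3]$ for each clause and each of the three cyclic orders of its literals;
- further copies of one clause scenario, up to a total of $N$.

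In a clause scenario, the value (6.3) is halved. By (6.4), the chance constraint at $x_0$ permits at most $M$ violations. Let $D_0=(0,1)\times(0,1/4)$.

**Lemma 6.2.** *Let $Y>0$. Call $w$ admissible if $y(x_0)>Y$ in at most $M$ scenarios.*

1. *If the formula is satisfiable, there is an admissible $w$, vanishing outside $D_0$, with*
$$t=7Y/4,\qquad\|w\|\le CMY/a,\qquad\|w\|_\infty\le CM^{3/2}Y/a.$$
2. *If the formula is unsatisfiable, every admissible $w$ has $t\le3Y/2$.*

*Proof.* 1. Let $\omega\in\{\pm1\}^M$ be a satisfying assignment. Put $v=\frac Y{2M}H^\top\omega$, so that $\sum_iv_i^2=Y^2/4$. Define
$$w_1=\sum_{l,i}v_i\,\psi_{l,i}/\|\psi_{l,i}\|^2.$$
For this source, $z_l(\lambda)=Y/4$ for true literals and $-Y/4$ for false ones. By (6.2), $w_1$ obeys both norm bounds.

Add a multiple of the indicator of $(0,1)\times(0,1/8)$ to achieve $t=7Y/4$. The multiple has size at most $C(Y+\|w_1\|)$, and the $z_l$ do not change. The scenario of a true literal now has $y(x_0)=Y$. A clause scenario has $y(x_0)\le\frac12(7Y/4+Y/4)=Y$. Only the $M$ false literals give violations.

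2. We may assume $t>Y$. Put $z=z_1+z_2+z_3$. The scenarios of $\lambda$ and $\neg\lambda$ give the values $t\mp z(\lambda)$, so at least one of them is violated. Hence exactly one scenario of each pair is violated, and no clause scenario is.

Declare $\lambda$ true if its scenario is not violated. Every false literal then satisfies $z(\lambda)\le Y-t$. Some clause has three false literals $\lambda_1,\lambda_2,\lambda_3$. Adding the inequalities for its three cyclic orders gives
$$6Y\ge3t-z(\lambda_1)-z(\lambda_2)-z(\lambda_3)\ge6t-3Y.\qquad☐$$

### 6.3. The lower bound

**Theorem 6.3.** *Let $n=2$. Fix rationals $\rho>0$ and $\alpha\in(1/2,1)$, and an integer $k\ge0$. There are $R,\Lambda,C,c>0$ such that the statements below hold for the class of instances with the following properties:*

- *A1–A3 hold with $\kappa_{min}=1/2$, $\kappa_{max}=3$ and $L\le\varepsilon^{-C}$;*
- *$D_c$ is one point, $f_0$ is deterministic, and the scenarios are equally likely;*
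- *the coefficients are rounded grid samples of smooth functions with $C^k$ norm at most $R$.*

1. *Unless P = NP, no algorithm computes $\varepsilon$-solutions of CCPDE in time polynomial in $1/\varepsilon$.*
2. *Under ETH, no deterministic algorithm computes them in time $O\big(2^{c\,\varepsilon^{-1/(2+k)}}\big)$.*
3. *Both statements also hold for $IA_\tau$ and $OA_\tau$, with $\tau\asymp\varepsilon/\log(1/\varepsilon)$.*

*Proof.* *Step 1: the instance.* Use the scenarios above. Let $s=c_2a^2/M^2$ with a small rational constant $c_2$, and set
$$D_c=\{x_0\},\quad y_c\equiv s,\quad y_d=0,\quad f_0=\bar G\mathbf 1_{D_0},\quad u_a=-f_0-\mathbf 1_{D_0},\quad u_b=-f_0+\mathbf 1_{D_0}.$$
The source $w=u+f_0$ ranges over $|w|\le\mathbf 1_{D_0}$. With $J_0=\frac\rho2\|f_0\|^2$, expanding $\|w-f_0\|^2$ gives
$$J_0-\rho t\le J\le J_0-\rho t+C\|w\|^2.\tag{6.5}$$
Let $\nu_0(w)$ be the $(M+1)$-th largest of the $N$ values $y(x_0)-s$.

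The coefficients and $f_0|_{D_0}$ are Lipschitz with constant $C\sqrt M$. Their values are computable to accuracy $e$ in time polynomial in $M/e$. Replace them by rounded samples on a dyadic grid of size polynomial in $M$, and define $u_a,u_b$ from the sampled $f_0$. By Lemma 3.1, the grid can be chosen so that, uniformly in $w$, the values $y(x_0)$ and $\langle f_0,w\rangle$ change by at most $s/200$, and $J$ changes by at most $\rho s/100$. From now on $J$, $\nu$ and $V$ refer to this instance, which satisfies A1 and A2.

For the smoothing problems, choose a power of two $\tau\asymp s/\log M$ such that $\tau\log(8N)+t_\tau\le s/200$. Since $M$ is large, (6.4) gives
$$M+\tfrac18\le(1-\hat\alpha)N\le M+\tfrac78.$$
A standard logistic variable is symmetric and exceeds $\log(8N)$ with probability less than $1/(8N)$. So (4.1) places $\hat q(z)$ within $\tau\log(8N)$ of the $(M+1)$-th largest entry of $z$. For all three problems, therefore,
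$$|\nu(u)-\nu_0(w)|\le s/100.\tag{6.6}$$

*Step 2: verification of A3.* By (6.2), in each scenario $y(x_0)$ equals $\langle G_0,w\rangle$ or $\frac12\langle G_0,w\rangle$, up to a uniform error $O(M^{-1/2})$. Put $\gamma=\frac14\int_{D_0}G_0\,dx$. For large $M$, the lower control bound $u_a$ gives $y(x_0)\le-\gamma$ in all scenarios, and $\nu(u_a)\le-\gamma/8$.

Suppose $\nu(u)>\delta\ge-\gamma/8$. By (6.6), $\langle G_0,w\rangle\ge-\gamma/4-O(M^{-1/2})$, so $y(x_0)\ge-\gamma/2$ in all scenarios. Moving a fraction $\vartheta$ of the way to $u_a$ therefore lowers every value $y(x_0)$, and hence $\nu$, by at least $\vartheta\gamma/2$. The choice $\vartheta=\min\{1,2(\nu(u)-\delta)/\gamma\}$ achieves $\nu\le\delta$ and raises $J$ by at most $C\vartheta$. So A3 holds with $\Lambda$ independent of the formula.

*Step 3: the gap.* Put $\varepsilon=\rho s/10$, so that $\varepsilon\asymp M^{-2-k}$.

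Suppose that the formula is satisfiable, and apply Lemma 6.2 with $Y=0.99s$. For small $c_2$, the resulting source has $\|w\|_\infty\le1$, and the last term in (6.5) is at most $\rho s/100$. By (6.6) it is feasible. Hence $V(0)\le J_0-1.7\rho s$. Every $\varepsilon$-solution has $J\le J_0-1.6\rho s$, and therefore $t\ge1.59s$.

Suppose that the formula is unsatisfiable. By (6.6), every feasible control is admissible for $Y=1.01s$. Lemma 6.2 gives $t\le1.515s$.

The scalar product of $w$ with the sampled $f_0$ determines $t$ within $s/200$. So an $\varepsilon$-solution decides satisfiability. The construction takes time polynomial in $m$, and $\varepsilon^{-1/(2+k)}=O(m)$. All three statements follow. ☐

Take $k=0$ and compare with Theorem 5.2. For planar instances of size polynomial in $1/\varepsilon$, the worst-case complexity of CCPDE is $\exp(\varepsilon^{-1/2+o(1)})$ under ETH. If $L$ and $1/\varepsilon$ are polynomial in $1/\tau$, that of $IA_\tau$ and $OA_\tau$ is $\exp(\tau^{-1/2+o(1)})$. Since $D_c$ is one point, the lower bound also applies to joint chance constraints.

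## 7. Conclusions

Under A1–A3, the inner and outer problems of [9] can be solved globally for spatially varying random coefficients, in polynomial time for each fixed $\tau$. Their certificate is therefore available without convexity. In the plane, under ETH, the worst-case cost is exponential in $\tau^{-1/2}$ for the smoothing problems and in $\varepsilon^{-1/2}$ for the scenario problem, up to logarithmic factors in the exponent. Under A4, a single continuous noise variable in the forcing provides the smoothing, and CCPDE itself becomes solvable in randomized polynomial time at the levels covered by Theorem 5.5.

These are complexity results with large constants, and we make no claim of practical efficiency. We have not determined the optimal exponent for $n=3$, or for planar coefficients bounded in $C^k$ with $k\ge1$. In the latter case it lies between $1/(2+k)$ and $1/2$ under ETH.
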